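# Critical angle spread for lossless power systems with voltage-dependent loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless inductive network with loads only at the generator buses is stable when all angle differences are below $90^\circ$. This paper determines what replaces that rule, in the swing-equation model, when consuming loads with a common voltage characteristic are placed at arbitrary buses. For each characteristic with a nonnegative active-power exponent, an explicit critical spread of the bus angles is found. Below it, every operating point of every network is stable under sufficiently large damping proportional to inertia. Above it, some network is unstable for all diagonal inertia and damping matrices. For unity power factor loads with power proportional to $V^\alpha$, the critical spread is $\arctan\sqrt{1-\alpha}$ if $0\le\alpha<1$, and zero if $\alpha\ge1$. In particular, a network of inductive lines and resistive loads can be unstable for all such machine parameters with arbitrarily small angle differences. For constant impedance loads and at most $G$ generators, the largest safe spread is shown to have exact order $G^{-1/3}$, regardless of the number of loads.

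**Index terms.** $H$ matrix, Kron reduction, M-matrix, small-signal stability, voltage-dependent loads.

## Notations

- $M$, $D$ – inertia and damping matrices
- $A$ – system matrix of the linearized model
- $K$ – Jacobian of the generator powers with respect to the generator angles
- $H$ – the matrix $K$ without its first row and column
- $a_{ik}=-K_{ik}$, $i\ne k$ – synchronizing coefficients
- $R(\delta)$ – rotation of the plane by $\delta$
- $\mathbf n(\delta)=(-\sin\delta,\cos\delta)^\top$, with $\mathbf n=\mathbf n(0)$
- $\mathbf 1$ – vector of ones
- $\|\cdot\|_\infty$ – largest absolute row sum
- $\mathbb C_+$ – open right half-plane

## I. Introduction

Small differences between bus voltage angles are usually read as a sign that a power system is far from instability. A classical result supports this reading. In a connected lossless inductive network with fixed voltage amplitudes, an equilibrium is stable if the angle differences are below $\pi/2$ [2]. The rule requires no knowledge of the topology, the admittances or the size of the network.

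Ginzburg-Ganz, Levron, Belikov and Weiss [1] showed that the stability criterion $H>0$ remains valid when locally constant power loads are placed anywhere in a lossless network. They also gave extensions to other loads. However, they recover the $\pi/2$ rule only for loads at the generator buses. For other placements $H$ is computed numerically. It is found to be often diagonally dominant, and nearly symmetric when resistive loads are present.

These observations suggest the question studied here: *which bound on the bus angles guarantees stability in every network, wherever the loads are placed?*

**The main result**, Theorem 3, gives the exact bound for consuming loads of any one type whose active power does not decrease with voltage. On the safe side of the bound, stability holds for sufficiently large damping. On the other side, there are networks that no diagonal inertia and damping matrices can stabilize. At unity power factor the bound is $45^\circ$ for constant power loads, and it is zero for constant current and constant impedance loads. This reverses the usual ranking of these three load models.

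The contributions are the following:

1. The critical angle spread is determined for all such load types.
2. For constant impedance loads and at most $G$ generators, the safe spread is proved to have order $G^{-1/3}$.
3. A conjecture in [1, Sec. IV], that a certain spectrum is real under uniform damping, is disproved.

Section II sets up the model, Section III proves the main result, and Section IV treats constant impedance loads. Earlier work is discussed in Section V. Sections VI and VII contain two analytical case studies.

## II. Problem formulation

The model is that of [1, Secs. II and IV], with inductive lines. Buses $1,\dots,G$ are generators, where $G\ge2$, and the others are load buses. The voltage phasors are $v_i=V_ie^{j\delta_i}$, with $V_i>0$. The following assumptions hold throughout.

- The generators have constant $V_i$ and obey $M\dot\omega+D\omega=P_{ref}-P$. The matrices $M$ and $D$ are diagonal and positive definite.
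- The network is connected and has admittance matrix $-jB$. Here $B$ is real and symmetric, and $B_{ik}=-b_{ik}\le0$ for $i\ne k$. Shunt reactances are allowed, so the diagonal of $B$ is unrestricted. The injected powers satisfy
$$Q_i+jP_i=\bar v_i(Bv)_i. \tag{1}$$
- Load $\ell$ consumes active and reactive powers $p_\ell(V_\ell)$ and $q_\ell(V_\ell)$, which are continuously differentiable.

At a given operating point, a load is of **type** $(\alpha,\kappa)$ if
$$p_\ell\ge0,\qquad V_\ell p_\ell'=\alpha p_\ell,\qquad 2q_\ell-V_\ell q_\ell'=\kappa p_\ell. \tag{2}$$
For example, if $p\propto V^\alpha$, $q\propto V^{\alpha'}$ and $q/p=\tan\varphi$ at the operating point, then $\kappa=(2-\alpha')\tan\varphi$. Constant power, constant current and constant impedance loads have types $(0,2\tan\varphi)$, $(1,\tan\varphi)$ and $(2,0)$. An unloaded bus has every type.

The **spread** of an operating point is the length of the shortest arc containing all its bus angles. The point is **regular** if the Jacobian of the load equations with respect to the load voltages is invertible. Then $K$ is defined and $K\mathbf 1=0$. In the notation of [1], $K=\mathcal HU$. The matrix $A$ describes the linearization modulo a common rotation, so
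$$s\,\det M\,\det(sI-A)=\det(Ms^2+Ds+K). \tag{3}$$

A regular operating point is called

- **dampable** if, for every $M$, the matrix $A$ is stable when $D=\gamma M$ and $\gamma$ is sufficiently large;
- **intrinsically unstable** if, for all $M$ and $D$, the matrix $A$ has a positive real eigenvalue.

Two tests follow from (3).

**(T1)** *The point is dampable if, for every $M$, zero is a simple eigenvalue of $M^{-1}K$ and the other eigenvalues $\lambda$ lie in $\mathbb C_+$.* Indeed, for $D=\gamma M$ the eigenvalues of $A$ are $-\gamma$ and the roots of $s^2+\gamma s+\lambda=0$. These roots are stable when $\gamma^2\operatorname{Re}\lambda>(\operatorname{Im}\lambda)^2$.

**(T2)** *The point is intrinsically unstable if the diagonal entries of $\operatorname{adj}K$ are nonpositive and not all zero.* Indeed, differentiating (3) at zero gives $\det M\det(-A)=\operatorname{tr}(D\operatorname{adj}K)<0$, while $\det(sI-A)>0$ for large $s$.

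**Linearization.** Put $w_{ik}=b_{ik}V_iV_k$ for $i\ne k$, $w_{ii}=0$, and
$$d_i=\sum_kw_{ik}e^{j(\delta_k-\delta_i)}.$$
At a load bus, (1) gives $d_\ell=c_\ell+jp_\ell$ with $c_\ell$ real. Write $\mathrm dv_i=V_ix_i$ and $u_i=e^{-j\delta_i}x_i=\mathrm dV_i/V_i+j\,\mathrm d\delta_i$. Differentiating (1) yields
$$\mathrm d(Q_i+jP_i)=2(Q_i+jP_i)\operatorname{Re}u_i+d_iu_i-e^{-j\delta_i}\sum_kw_{ik}x_k. \tag{4}$$
Identify $\mathbb C$ with $\mathbb R^2$. By (2), the linearized load equations are
$$J_\ell x_\ell=\sum_kw_{ik}x_k\Big|_{i=\ell},\qquad J_\ell=c_\ell I-p_\ell R(\delta_\ell)XR(-\delta_\ell),\qquad X=\begin{bmatrix}\kappa&1\\1-\alpha&0\end{bmatrix}. \tag{5}$$

Let $J$ be the block matrix, indexed by the loads, with diagonal blocks $J_\ell$ and off-diagonal blocks $-w_{\ell k}I$. Regularity means that $J$ is invertible. At a generator, $x_k=\mathbf n(\delta_k)\,\mathrm d\delta_k$. With $g_k=(w_{\ell k}\mathbf n(\delta_k))_\ell$, the imaginary part of (4) gives
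$$a_{ik}=w_{ik}\cos(\delta_i-\delta_k)+g_i^\top J^{-1}g_k. \tag{6}$$

Thus $K$ depends only on the weights $w_{ik}$, the angles and the load types. Conversely, any weights and angles with $\operatorname{Im}d_\ell>0$ at the load buses define an operating point for any prescribed type. It suffices to take $V_i=1$ and $b_{ik}=w_{ik}$, size the loads so that $p_\ell=\operatorname{Im}d_\ell$, and set $B_{\ell\ell}=c_\ell-q_\ell$. All examples below are specified in this way. Scaling the weights scales $K$, and joining networks at generator buses adds their matrices $K$.

Part (a) of the next lemma is standard [3, Ch. 6]. Denote by $W$ the matrix of weights between load buses.

**Lemma 1.**

*(a) Let $Z$ be a real square matrix with nonpositive off-diagonal entries. Let $\xi$ have positive entries, with $Z\xi\ge0$ entrywise. Suppose that from every index, a path of nonzero entries of $Z$ leads to an index $i$ with $(Z\xi)_i>0$. Then $Z$ is a nonsingular M-matrix. In particular, its eigenvalues lie in $\mathbb C_+$, and the Neumann series for $Z^{-1}$ about the diagonal of $Z$ converges and has nonnegative terms.*

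*(b) Let $\xi_k\ge1$ at all buses. Let the numbers $z_\ell\le\sum_kw_{\ell k}$ satisfy $\sum_kw_{\ell k}\xi_k\le z_\ell\xi_\ell$ at every load. Then $\operatorname{diag}(z_\ell)-W$ is a nonsingular M-matrix. The solution of*
$$z_\ell h_\ell=\sum_kw_{\ell k}h_k\ \text{ at loads},\qquad h_i=1\ \text{ at generators}$$
*satisfies $1\le h_k\le\xi_k$.*

*Proof of (b).* Part (a) applies to $Z=\operatorname{diag}(z_\ell)-W$ because the network is connected. On the load buses, both $Z(h-\mathbf 1)$ and $Z(\xi-h)$ are nonnegative, and so is $Z^{-1}$. ∎

Define
$$F(\eta)=(1-\alpha)\cos^2\eta-\kappa\sin\eta\cos\eta-\sin^2\eta. \tag{7}$$
The following test is checked load by load, and allows different types at different buses.

**Proposition 2.** *Suppose that, after a common rotation, all lags $\eta_i=-\delta_i$ lie in $(0,\pi/2)$. Suppose that each load has a type with $\alpha\ge0$ and $F(\eta_\ell)\ge0$. Then the operating point is regular and dampable, all $a_{ik}\ge0$, and $H$ is a weakly diagonally dominant nonsingular M-matrix. If $\alpha=0$ for all loads, then $H$ is positive definite and $A$ is stable for all $M$ and $D$.*

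*Proof.* The off-diagonal entries of $R(-\eta)XR(\eta)$ are $F(\eta)$ and $F(\eta)+\alpha$. Hence $J$ has nonpositive off-diagonal entries.

A common rotation of all buses solves (5). Therefore the vector $\xi=(\mathbf n(\delta_\ell))_\ell$ satisfies $J\xi=\sum_kg_k$. Every $\mathbf n(\delta_i)=(\sin\eta_i,\cos\eta_i)^\top$ has positive entries, so Lemma 1(a) applies to $J$.

By (6), $a_{ik}\ge0$. The inequality is strict whenever $i$ and $k$ are joined by a path whose inner buses are loads. Thus $M^{-1}K$ is the Laplacian of a strongly connected weighted digraph. Its zero eigenvalue is simple, and the others lie in $\mathbb C_+$ by Gershgorin's theorem. Test (T1) applies.

The row sums of $H$ are $a_{i1}\ge0$, so Lemma 1(a) also applies to $H$, with $\xi=\mathbf 1$. If all $\alpha$ vanish, then $J$ and $K$ are symmetric. Hence $H$ is positive definite, and $A$ is stable by [1, Theorem 2]. ∎

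## III. The main result

For a load type $(\alpha,\kappa)$, consider the possibly empty interval
$$\mathcal I=\{\eta\in(0,\pi/2):\ \tan^2\eta+\kappa\tan\eta\le1-\alpha\}.$$
It is the part of $(0,\pi/2)$ on which $F\ge0$. Denote its length by $\Theta(\alpha,\kappa)$.

**Theorem 3.** *Let $\alpha\ge0$ and $\kappa\in\mathbb R$, and consider operating points at which all loads have type $(\alpha,\kappa)$.*

1. *In every network, every such operating point with spread less than $\Theta(\alpha,\kappa)$ is regular and dampable.*
2. *For every $\varepsilon>\Theta(\alpha,\kappa)$, some network has such an operating point that has spread at most $\varepsilon$ and is intrinsically unstable.*

**Remarks concerning the theorem:**

- The principal special cases are:

| Loads | Critical spread $\Theta$ |
|---|---|
| constant power, power factor angle $\varphi$ | $\pi/4-\varphi/2$ |
| $p\propto V^\alpha$, $q=0$, $0\le\alpha<1$ | $\arctan\sqrt{1-\alpha}$ |
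| constant current, unity or lagging power factor | $0$ |
| constant impedance | $0$ |

- A single line gives the opposite trend. If one line feeds one load with $\kappa=0$ and $0\le\alpha<1$, then (5) becomes singular at the angle $\pi/2-\Theta$. This angle increases with $\alpha$, while the limit valid for all networks decreases.
- For $\alpha>0$, sufficiently large damping is needed in part 1). See Section VII.

Part 1) follows from Proposition 2, by rotating all lags into $\mathcal I$. The rest of this section proves part 2). It may be assumed that $\varepsilon<\pi/2$.

The basic component is a **loaded link**. It consists of a generator $+$ at angle $\zeta\in(0,\varepsilon]$, a generator $-$ at angle $0$, and one load at angle $0$. The load is joined to $+$ with weight $1$ and to $-$ with weight $t>0$. Put $c=t+\cos\zeta$, $p=\sin\zeta$ and $\Delta=\det J=c(c-\kappa p)-(1-\alpha)p^2$. Then (6) gives
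$$a_{+-}=\frac{t\,[(c-\kappa p)\cos\zeta-p^2]}{\Delta},\qquad a_{-+}=a_{+-}+\frac{t\alpha p^2}{\Delta}. \tag{8}$$
For $\alpha>0$ the two coefficients differ. The next proposition uses this asymmetry to turn one negative coefficient, however small, into intrinsic instability.

**Proposition 4.** *Suppose that a loaded link has positive coefficients with ratio $r=a_{-+}/a_{+-}>1$. Suppose that a regular operating point with $G_0$ generators and angles in $[0,\varepsilon]$ has $a_{12}=-\nu\|K\|_\infty<0$. Let $m$ be an integer with*
$$r^m\ge(G_0+1)/\nu.$$
*Then there is an intrinsically unstable operating point with the same load type, angles in $[0,\varepsilon]$, and $2G_0+4(G_0-1)m$ generators.*

*Proof.* Scale the given network so that $\|K\|_\infty=1$. Then $K_{12}=\nu\le1$. Put $\beta=2r^m$, so that
$$\beta-1>2G_0/\nu\ge2G_0. \tag{9}$$

*Chains.* A chain from generator $i$ to generator $k$ consists of $m+1$ plain lines alternating with $m$ loaded links. Each link is entered at its generator $-$. The chain has $2m$ inner generators, and all coefficients between neighbors are positive.

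Eliminate an inner generator $h$, with neighbors $h'$ and $h''$, by a Schur complement. This preserves the zero row sums and gives
$$a_{h'h''}=\frac{a_{h'h}\,a_{hh''}}{a_{hh'}+a_{hh''}},$$
and likewise with $h'$ and $h''$ exchanged. Hence the ratios of forward to backward coefficients multiply. After its weights are scaled, the whole chain reduces to $a_{ik}=\beta$ and $a_{ki}=2$.

*The network.* Take two copies of the given network, with generators $1,\dots,G_0$ and $1',\dots,G_0'$. Form the two lists
$$(1,2',3,\dots,G_0),\qquad(1',2,3',\dots,G_0').$$
In each list, add a chain from every generator except the first to the first. After all inner generators are eliminated, the matrix of the new network is
$$\widehat K=\begin{bmatrix}K_0+C&K_1\\K_1&K_0+C\end{bmatrix},\qquad C=\begin{bmatrix}2(G_0-1)&-2\mathbf 1^\top\\-\beta\mathbf 1&\beta I\end{bmatrix}.$$
Here $K_1$ consists of the off-diagonal entries of $K$ in row 2 and column 2, and $K_0=K-K_1$. The matrix $\widehat K$ is similar to the direct sum of
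$$K_\pm=K_0\pm K_1+C=\begin{bmatrix}*&-u_\pm^\top\\ *&\beta I+E_\pm\end{bmatrix}.$$
In this block form $\|E_\pm\|_\infty\le1$, the entries of $u_\pm$ are at least $1$, and $\|u_\pm\|_1\le2G_0$. Consequently $\det(\beta I+E_\pm)>0$ and $\|(\beta I+E_\pm)^{-1}\|_\infty\le1/(\beta-1)$.

*The matrix $K_+$.* Since $K_+\mathbf 1=0$, the vector $\pi^\top=(1,\,u_+^\top(\beta I+E_+)^{-1})$ is a left null vector of $K_+$. By (9),
$$\|\beta u_+^\top(\beta I+E_+)^{-1}-u_+^\top\|_1\le\frac{2G_0}{\beta-1}<1,$$
so $\pi$ has positive entries. Hence $\operatorname{adj}K_+=\det(\beta I+E_+)\,\mathbf 1\pi^\top$ has positive trace.

*The matrix $K_-$.* The vector $K_-\mathbf 1=-2K_1\mathbf 1$ has first entry $-2\nu$. Its remaining part $f$ satisfies $\|f\|_\infty\le2$. Adding all other columns of $K_-$ to the first gives
$$\det K_-=\det(\beta I+E_-)\left[-2\nu+u_-^\top(\beta I+E_-)^{-1}f\right].$$
The last term in the bracket has modulus at most $4G_0/(\beta-1)<2\nu$. Thus $\det K_-<0$.

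*Conclusion.* It follows that $\operatorname{tr}\operatorname{adj}\widehat K=\det K_-\operatorname{tr}\operatorname{adj}K_+<0$. The matrix $\widehat K$ has the right null vector $\mathbf 1$ and the positive left null vector $\widehat\pi=(\pi,\pi)$. Therefore $\operatorname{adj}\widehat K$ is a negative multiple of $\mathbf 1\widehat\pi^\top$.

Now restore the inner generators. Let $\widetilde K$ be the full matrix, with blocks indexed by the outer ($o$) and inner ($c$) generators. By Lemma 1(a), $\widetilde K_{cc}$ is a nonsingular M-matrix, and $\widetilde K_{oc}$ has nonpositive entries. Hence the left null vector
$$\widetilde\pi^\top=(\widehat\pi^\top,\ -\widehat\pi^\top\widetilde K_{oc}\widetilde K_{cc}^{-1})$$
is nonnegative. Moreover, $(\operatorname{adj}\widetilde K)_{11}=\det\widetilde K_{cc}\,(\operatorname{adj}\widehat K)_{11}<0$. Thus $\operatorname{adj}\widetilde K$ is a negative multiple of $\mathbf 1\widetilde\pi^\top$, and (T2) applies. ∎

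It remains to produce a negative coefficient.

**Proposition 5.** *If $\Theta(\alpha,\kappa)<\varepsilon<\pi/2$, then some regular operating point with loads of type $(\alpha,\kappa)$ and angles in $[0,\varepsilon]$ has $a_{12}<0$.*

*Proof.* Let $\eta_-\le\eta_+$ be the endpoints of $\mathcal I$, both taken as zero if $\mathcal I$ is empty. Choose $\sigma$ with $\eta_+-\eta_-<\sigma<\varepsilon$. First it is shown that
$$\mathbf n^\top e^{\tau_2X}R(-\sigma)e^{\tau_1X}\mathbf n<0 \tag{10}$$
for some $\tau_1,\tau_2\ge0$.

The polar angle $\psi$ of a nonzero solution of $\dot u=Xu$ satisfies $\dot\psi=F(\psi)$. Since $F<0$ on $(\eta_+,\pi/2]$, there is $\tau_1$ for which the angle of $e^{\tau_1X}\mathbf n$ lies in $(\eta_+,\eta_-+\sigma)$. After multiplication by $R(-\sigma)$, the angle lies in $(-\pi/2,\eta_-)$. If it is negative, take $\tau_2=0$. Otherwise $\eta_->0$, so both roots of $t^2+\kappa t+\alpha-1$ are positive, and $F<0$ on $[0,\eta_-)$. The flow then carries the angle slightly below zero in a finite time $\tau_2$. This proves (10).

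For small $\zeta>0$, put $S=(I-X\tan\zeta)^{-1}$ and $n_i=1+\lfloor\tau_i/\tan\zeta\rfloor$. Then $S^{n_i}\to e^{\tau_iX}$ as $\zeta\to0$. Fix $\zeta\le\varepsilon-\sigma$ such that $\mathbf n^\top S^{n_2}R(-\sigma)S^{n_1}\mathbf n<0$.

Form a path with all weights equal to $t$. It starts with generator 2 and $n_1$ loads at angle $0$, and ends with $n_2$ loads and generator 1 at angle $\sigma$. Join each load, with weight $1/\cos\zeta$, to an additional generator of its own that leads it by $\zeta$.

As $t\to0$, one has $d_\ell\to1+j\tan\zeta$ and $J_\ell^{-1}\to R(\delta_\ell)SR(-\delta_\ell)$. Hence for small $t$ the loads consume power and $J$ is invertible. The first nonzero term of the Neumann series in (6) gives
$$a_{12}=t^{n_1+n_2+1}\left(\mathbf n^\top S^{n_2}R(-\sigma)S^{n_1}\mathbf n+o(1)\right),$$
which is negative for small $t$. ∎

*Proof of Theorem 3, part 2).* Let $\alpha>0$. In (8), take $t=1$ and let $\zeta\to0$. Then $\Delta\to4$ and $a_{+-}\to1/2$, so $0<a_{+-}<a_{-+}$ for small $\zeta$. Propositions 5 and 4 give the required network.

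Let $\alpha=0$, so that $\mathcal I=(0,\Theta]$. Take one loaded link with $\zeta=\varepsilon$. The determinant $\Delta$ is a monic quadratic in $c$, and at $c=\cos\varepsilon$ it equals $F(\varepsilon)<0$. Its larger root $c_0$ therefore exceeds $\cos\varepsilon$. At $c=c_0$, the bracket in (8) equals $p^2(\cos\varepsilon/c_0-1)<0$. For $c$ slightly above $c_0$, it follows that $a_{+-}=a_{-+}<0$, and (T2) applies. ∎

## IV. Constant impedance loads and the number of generators

By Theorem 3, no positive angle bound covers all networks with constant impedance loads. A bound does exist when the number of generators is limited, and its order can be determined.

**Theorem 6.** *Let all loads have type $(2,0)$.*

1. *In every network with $G$ generators and any number of loads, every operating point with spread at most $G^{-1/3}/8$ is regular and dampable.*
2. *For every $\varepsilon\in(0,\pi/4]$, there is an intrinsically unstable operating point with spread at most $\varepsilon$ and $G\le90\,\varepsilon^{-3}$. It can be realized with inductive lines, resistors as loads, no shunt reactances, and all voltage amplitudes in $[\cos\varepsilon,1]$.*

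For this load type, $J_\ell$ is multiplication by $d_\ell$. Thus $J$ is the complex symmetric matrix $\operatorname{diag}(d_\ell)-W$, and (6) becomes
$$a_{ik}=\operatorname{Re}\big(e^{j(\delta_k-\delta_i)}y_{ik}\big),\qquad y_{ik}=w_{ik}+\sum_{\ell,\ell'}w_{i\ell}(J^{-1})_{\ell\ell'}w_{\ell'k}. \tag{11}$$

*Proof of part 1).* Put $\varepsilon=G^{-1/3}/8$, which is less than $0.1$, and rotate the angles into $[0,\varepsilon]$.

*Step 1: expansion in walks.* Write $d_\ell=|d_\ell|e^{j\tau_\ell}$. The number $\delta_\ell+\tau_\ell$ is the argument of $\sum_kw_{\ell k}e^{j\delta_k}$, so it lies in $[0,\varepsilon]$. Also $\tau_\ell\ge0$, because $p_\ell\ge0$.

Put $\Lambda=\cot2\varepsilon$ and $\xi_k=\sin(2\varepsilon-\delta_k)/\sin\varepsilon\in[1,2]$. Since $(\ln\sin)'\ge\Lambda$ on $[\varepsilon,2\varepsilon]$,
$$\sum_kw_{\ell k}\xi_k=|d_\ell|\,\frac{\sin(2\varepsilon-\delta_\ell-\tau_\ell)}{\sin\varepsilon}\le|d_\ell|e^{-\Lambda\tau_\ell}\xi_\ell.$$
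For $t\in\{0,\Lambda\}$, Lemma 1(b) therefore applies with $z_\ell=|d_\ell|e^{-t\tau_\ell}$. It gives solutions $h^{(t)}$ with entries in $[1,2]$.

For a walk $\Gamma=(i,\ell_1,\dots,\ell_n,k)$ between generators through $n\ge0$ load buses, define
$$\mu(\Gamma)=\frac{w_{i\ell_1}w_{\ell_1\ell_2}\cdots w_{\ell_nk}}{|d_{\ell_1}|\cdots|d_{\ell_n}|},\qquad T(\Gamma)=\tau_{\ell_1}+\dots+\tau_{\ell_n}.$$
Both quantities are unchanged when the walk is reversed. By Lemma 1, the sums $m^{(t)}_{ik}=\sum_{\Gamma:i\to k}\mu(\Gamma)e^{tT(\Gamma)}$ are finite, and the Neumann series for $J^{-1}$ converges absolutely. Hence the point is regular, and
$$a_{ik}=\sum_{\Gamma:i\to k}\mu(\Gamma)\cos(T(\Gamma)+\delta_i-\delta_k). \tag{12}$$

*Step 2: walks with large $T$ are rare.* Consider the Laplacian on all buses with weights $w_{ik}h^{(t)}_ih^{(t)}_k$. Its load block is $\operatorname{diag}(h^{(t)})\,(\operatorname{diag}(z_\ell)-W)\,\operatorname{diag}(h^{(t)})$. Its Schur complement on the generators is therefore the Laplacian with weights $m^{(t)}_{ik}$. For $\theta\in\mathbb R^G$, this means that
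$$\mathcal E_t(\theta):=\sum_{i<k\le G}m^{(t)}_{ik}(\theta_i-\theta_k)^2=\min\sum_{i<k}w_{ik}h^{(t)}_ih^{(t)}_k(\theta_i-\theta_k)^2,$$
where the minimum is over extensions of $\theta$ to the load buses. The bounds on $h^{(t)}$ give $\mathcal E_\Lambda\le4\mathcal E_0$.

Fix a nonconstant $\theta$, so that $\mathcal E_0(\theta)>0$. Draw a walk, with endpoints $i$ and $k$, with probability proportional to $\mu(\Gamma)(\theta_i-\theta_k)^2$. Then $\mathbb Ee^{\Lambda T}\le4$. Since $\tan2\varepsilon\le2.03\,\varepsilon$, the inequalities of Jensen and Markov give
$$\mathbb ET\le3\varepsilon,\qquad\mathbb P(T>\pi/2-\varepsilon)\le\chi:=4e^{-0.7/\varepsilon}.$$
For $C_\pm=\cos(T\pm(\delta_i-\delta_k))$, it follows that
$$\mathbb EC_\pm\ge1-4\varepsilon\ge0.6,\qquad|\mathbb EC_+-\mathbb EC_-|\le6\varepsilon^2,\qquad\mathbb P(\min(C_+,C_-)<0)\le\chi. \tag{13}$$
These bounds hold however the walks are oriented.

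*Step 3: the left null vector is positive.* Let $(\pi_i)$ be a real left null vector of $K$. Scale it and renumber the generators so that $1=\pi_1\ge\dots\ge\pi_G\ge-1$. For $1\le m<G$, summing the first $m$ null vector equations gives
$$\sum_{i\le m<k}(\pi_ia_{ik}-\pi_ka_{ki})=0.$$
Take $\theta$ to be the indicator of $\{1,\dots,m\}$, and orient each walk so that $i\le m<k$. By (12), $\mathbb E(\pi_iC_+-\pi_kC_-)=0$. The numbers $\pi_i-\pi_m$ and $\pi_{m+1}-\pi_k$ are nonnegative, and their sum is at most $2$. Hence (13) implies $\pi_m\mathbb EC_+-\pi_{m+1}\mathbb EC_-\le2\chi$, and then
$$\pi_{m+1}\ge\pi_m-10\varepsilon^2|\pi_m|-4\chi.$$
Because $G=1/(512\varepsilon^3)$ and $\varepsilon<0.1$,
$$(1-10\varepsilon^2)^G\ge e^{-11\varepsilon^2G}\ge e^{-0.03/\varepsilon},\qquad4\chi G=\frac{e^{-0.7/\varepsilon}}{32\varepsilon^3}\le\tfrac12e^{-0.03/\varepsilon}.$$
By induction, $\pi_{m+1}\ge(1-10\varepsilon^2)^m-4\chi m>0$. In particular, $\pi_G\ge\frac12e^{-0.03/\varepsilon}$.

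*Step 4: the spectrum.* Let $\Pi=\operatorname{diag}(\pi_i)$. The matrix $\Pi K$ has zero row and column sums. For nonconstant $\theta$, (12) and (13) give
$$\theta^\top\Pi K\theta=\tfrac12\sum_{i\ne k}\pi_ia_{ik}(\theta_i-\theta_k)^2=\mathcal E_0(\theta)\,\mathbb E(\pi_iC_+)\ge\mathcal E_0(\theta)\,(0.6\,\pi_G-\chi)>0.$$
If $Kx=\lambda Mx$ with $x\ne0$, then $x^*\Pi Kx=\lambda\,x^*\Pi Mx$. Thus $\operatorname{Re}\lambda>0$ unless $x$ is constant. The eigenvalue zero is simple, because its left eigenvector $M\Pi\mathbf 1$ is not orthogonal to $\mathbf 1$. Test (T1) applies. ∎

*Proof of part 2).* Let $n+1=\lceil2\pi/\varepsilon\rceil$, $\vartheta=\pi/(n+1)\le\pi/8$ and $z=3e^{j\vartheta}$. Write $z+z^{-1}-2=z(1-z^{-1})^2=\rho e^{j\zeta}$. Then
$$\rho=\frac{10-6\cos\vartheta}{3}<\frac32,\qquad0<\zeta=\vartheta+2\arctan\frac{\sin\vartheta}{3-\cos\vartheta}\le2\vartheta\le\varepsilon.$$

Join generators 1 and 2 by a path through $n$ loads, with unit weights and all angles zero. Join generator 3, at angle $\zeta$, to every load with weight $\rho$. Then $J$ is tridiagonal, with diagonal entries $z+z^{-1}$ and off-diagonal entries $-1$. Therefore
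$$y_{12}=\frac1{\det J}=\frac{z-z^{-1}}{z^{n+1}-z^{-n-1}},\qquad a_{12}=-\frac{(8/3)\cos\vartheta}{3^{n+1}-3^{-n-1}}\le-2\cdot3^{-n-1}.$$
Since $|z+z^{-1}|\ge8/3$, diagonal dominance gives $\|J^{-1}\|_\infty\le3/2$. By (11) and the symmetry of $y_{ik}$, all $|a_{ik}|\le9/4$, so $\|K\|_\infty\le9$. In Proposition 4, this gives $G_0=3$ and $(G_0+1)/\nu\le18\cdot3^{n+1}$.

By (8), the loaded link with angle $\varepsilon$ and $t=1$ has positive coefficients and ratio
$$r=\frac1{2\cos\varepsilon-1}\ge e^{\varepsilon^2}.$$
The inequality follows from $2\cos\varepsilon-1\le1-\varepsilon^2+\varepsilon^4/12\le e^{-\varepsilon^2}$. Hence it suffices to take
$$m=\lceil\varepsilon^{-2}\ln(18\cdot3^{n+1})\rceil\le1+4\varepsilon^{-2}+7\varepsilon^{-3}.$$
The resulting network has $G=6+8m\le90\,\varepsilon^{-3}$ generators.

Finally, the shunts are removed without changing the weights or angles. Since
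$$\sum_kw_{\ell k}\cos\delta_k=c_\ell\cos\delta_\ell-p_\ell\sin\delta_\ell\le c_\ell\cos\delta_\ell,$$
Lemma 1(b) applies with $z_\ell=c_\ell$ and $\xi_k=\cos\delta_k/\cos\varepsilon$. Set $V_k=1/h_k\in[\cos\varepsilon,1]$ and $b_{ik}=w_{ik}/(V_iV_k)$. With no shunts, the reactive power injected at load $\ell$ is $V_\ell\sum_kw_{\ell k}h_k-c_\ell=0$. The load can thus be taken to be a resistor of conductance $p_\ell/V_\ell^2$. ∎

## V. Comparison to related previous results

The closest earlier results fall into three groups.

**Constant power loads.** The symmetry of $H$ and the criterion $H>0$ for arbitrary load locations are proved in [1]. Energy-function conditions involving both amplitudes and angles are due to Tsolas, Arapostathis and Varaiya [4], and to Dvijotham, Low and Chertkov [5]. Bačić et al. [6] give an exact matrix criterion for lossless grids with voltage droop. These tests rely on a symmetric Hessian, which is lost when $\alpha\ne0$.

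For $\alpha=0$, the value $\pi/4-\varphi/2$ is the classical angle of maximum power transfer over a single line [7], and M-matrix arguments are a standard tool in load flow analysis [8]. The main content of Theorem 3 is the case $\alpha>0$, in which the limit is set by a mechanism that involves many machines.

**Network-reduced models.** Gholami and Sun [10], building on Skar [9], prove stability when $D_{ii}^2\ge2M_{ii}K_{ii}$ for all $i$, provided that the reduced network is connected and its synchronizing coefficients are positive on every edge. Dörfler and Bullo [11] assume that the phase shifts of the reduced network are below $\pi/2$. Kastendiek, Niehues and Hellmann [12] give conditions in terms of the asymmetry of a given Laplacian.

These hypotheses concern the network after the load buses have been eliminated. The present conditions concern the physical bus angles. Proposition 5 shows that for resistive loads, small bus angles do not imply positive reduced coefficients. Part 1) of Theorem 6 holds even when some coefficients are negative.

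**Load-induced flutter.** Transfer conductances can cause oscillatory instability, as studied by Kwatny and Yu [13]. When the synchronizing coefficients are positive, sufficient damping removes it. The instability in Theorems 3 and 6 is aperiodic and persists for all diagonal $M$ and $D$.

The walk expansion, the change of weights by a positive solution, and the Dirichlet principle used in Section IV are standard tools for electrical networks and random walks [14].

## VI. Case study 1: One operating point with two load models

Fix any $\varepsilon\in(0,\pi/4)$ and take the network in part 2) of Theorem 6. Its loads are resistors, and it is unstable for all $M$ and $D$.

Replace each resistor by a constant power sink that consumes the same power. All voltages, currents and power flows are unchanged. The loads now have type $(0,0)$, for which $\Theta=\pi/4$. By Proposition 2, $H>0$ and the equilibrium is stable for all $M$ and $D$.

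Thus a stability test with constant power loads need not be conservative for resistive loads, even arbitrarily close to a flat voltage profile.

## VII. Case study 2: A ring with a non-real spectrum

On numerical evidence, it is suggested in [1, Sec. IV] that $UM^{-1}\mathcal H$ has real spectrum whenever $M^{-1}D=\gamma I$. Its nonzero eigenvalues are those of $M^{-1}K$.

Take any load type with $\alpha>0$, and a loaded link with arbitrarily small $\zeta$ and $0<a_{+-}<a_{-+}$. Arrange three copies in a ring, joining each generator $+$ to the next generator $-$ by a plain line with coefficient $b>0$. Let $M=I$ and $z=e^{2\pi j/3}$. On vectors that are multiplied by $z$ from one link to the next, $K$ acts as
$$\begin{bmatrix}a_{-+}+b&-a_{-+}-b\bar z\\-a_{+-}-bz&a_{+-}+b\end{bmatrix}.$$
The determinant of this matrix has imaginary part $-\frac{\sqrt3}2\,b\,(a_{-+}-a_{+-})\ne0$. Hence $K$ has a non-real eigenvalue $\lambda$.

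All coefficients along the ring are positive, so by (T1) the system is stable for $D=\gamma I$ with large $\gamma$. The suggested implication therefore fails for a stable system with six generators and three resistive loads. The same ring is unstable when $\gamma^2\operatorname{Re}\lambda<(\operatorname{Im}\lambda)^2$. For $\alpha>0$, no positive angle bound can guarantee stability for all damping values.

## VIII. Discussion and conclusions

In the lossless inductive swing model, with consuming loads of type $(\alpha,\kappa)$, $\alpha\ge0$, at arbitrary buses, the $\pi/2$ rule is replaced by the sharp limit $\Theta(\alpha,\kappa)$ for stability under sufficient damping. For $\alpha>0$, two effects combine beyond this limit. A path of loads can reverse the sign of a weak synchronizing coefficient, and chains of loaded links can make that coefficient decide stability. For resistive loads with spread $\varepsilon$, the constructed coefficient has size $e^{-c/\varepsilon}$, and each link contributes a factor of about $1+\varepsilon^2$. This accounts for the order $\varepsilon^{-3}$ of the number of generators.

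These are worst-case results. The unstable networks use widely varying admittances, and it is not claimed that existing grids resemble them. Theorem 6 determines the exponent $1/3$ but not the best constant. The dependence on $G$ for other load types with $\Theta=0$, such as constant current loads, is not determined here.
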